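\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amsthm,amssymb,mathrsfs}
\usepackage{booktabs,enumitem,cite}

\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\Mod{\mathscr M}
\def\Cont{\mathscr C}
\def\PW{\mathsf{PW}}
\def\OF{\mathsf{OF}}
\def\d{\mathrm d}
\def\e{\mathrm e}
\def\i{\mathrm i}
\def\T{\mathrm T}
\def\bfV{\mathbf V}
\def\bfc{\mathbf c}
\def\bfd{\mathbf d}
\def\bfv{\mathbf v}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Fold Counting and Convexity in\\ Generalized Modulo Hysteresis Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Modulo hysteresis encoders reduce the dynamic range of a signal by folds of finite duration.
Beckmann and Jeschke recently analysed encoders in which unfinished folds affect the timing of later ones.
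We give a short, self-contained proof of their main results.
For concave folding transitions and Lipschitz inputs that start within range, one summation by parts shows that folds cannot accumulate.
Under their derivative bounds on the input, one convexity estimate then separates opposite folds and shows that the output returns to any input that is eventually small enough.
This estimate also covers reset times up to the length of the transient, and it improves the known return time.
Finally, we reprove exact recovery of oversampled bandlimited signals by orthogonal matching pursuit when output and input differ only on a bounded interval.
In one boundary case, a redundant dictionary column has to be removed.
\end{abstract}

\section{Introduction}

Shannon's sampling theorem~\cite{Shannon1948} recovers a signal $g$ in the Paley--Wiener space $\PW_\Omega$ from its values on a grid $\T\Z$ with $\T \leq \frac{\pi}{\Omega}$.
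An analog-to-digital converter, however, can only record values in a fixed range $[-\lambda,\lambda]$.
The Unlimited Sampling Framework~\cite{Bhandari2017,Bhandari2020,Bhandari2021} avoids saturation by reducing $g$ modulo $2\lambda$ before it is sampled, and no information is lost if $\T < \frac{\pi}{\Omega}$, see~\cite{Bhandari2020,Romanov2019}.

A physical fold takes time and need not have height $2\lambda$.
The encoder $\Mod_H$ of Florescu, Krahmer and Bhandari~\cite{Florescu2022} therefore subtracts ramps of duration $\alpha$ and height $2\lambda-h$, but its output can leave $[-\lambda,\lambda]$.
Beckmann and Jeschke~\cite{Beckmann2025,Beckmann2026} instead trigger a fold whenever the actual output reaches $\pm\lambda$.
In~\cite{Beckmann2026} they allow general concave transitions $j_\alpha$ and obtain an operator $\Mod_\lambda^{h,j_\alpha}$, together with a variant $\Mod_{\lambda,\sigma}^{h,j_\alpha}$ that pauses for a reset time $\sigma$ after each fold.

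Their central theorem~\cite[Theorem~3 with Proposition~2]{Beckmann2026} concerns Lipschitz inputs $g$ that start within range.
It states that $\Mod_\lambda^{h,j_\alpha} g$ is well-defined, stays in $[-\lambda,\lambda]$ and folds exactly at $\pm\lambda$, and that opposite folds are at least $\alpha$ apart if $\|g''\|_\infty \leq \frac{2h}{\alpha^2}$.
This leads to the \emph{return property}, by which the output eventually equals the input, and hence to their recovery guarantee~\cite[Theorem~6]{Beckmann2026}.
Because folds may overlap and even coincide, the analysis there takes three steps:
\begin{enumerate}[label=\Roman*)]
\item well-definedness is derived from inductive bounds on the runs of folds of equal sign, a Lipschitz estimate for each run, the harmonic series and a truncation of $g$;\label{item:P1}
\item separation is proved run by run, and the return property by distinguishing four cases;\label{item:P2}
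\item the argument is repeated for the operator with reset time.\label{item:P3}
\end{enumerate}

\paragraph*{Contribution}
We prove these results in full, using only elementary real analysis, by
\begin{enumerate}[label=\roman*)]
\item replacing~\ref{item:P1} with one identity for the \emph{net fold count}, that is, the number of positive folds minus the number of negative ones (Proposition~\ref{prop:finite});
\item replacing~\ref{item:P2} and~\ref{item:P3} with one two-sided estimate, which gives range and separation (Theorem~\ref{theo:main}) and, evaluated at a single point, the return property (Proposition~\ref{prop:return});
\item deducing the recovery guarantee from the stopping rule of the algorithm (Theorem~\ref{theo:OMP}), after removing a redundant dictionary column in one boundary case where the original formulation can fail.
\end{enumerate}

Several ingredients come from earlier work.
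The comparison with a parabola after a fold appears in~\cite[Lemma~1]{Beckmann2025} and~\cite[Theorem~3]{Beckmann2026}, and the integrality argument within our proof of the return property in~\cite[Lemma~2]{Beckmann2025}.
Recovery from out-of-band Fourier data follows~\cite{Bhandari2021,Beckmann2024}, and the root count that we use is that of~\cite[Lemma~1]{Beckmann2024}.
None of the results of these papers is assumed below.

\paragraph*{Paper overview}
Section~\ref{sec:operators} contains the definitions and the proof of the main theorem.
Section~\ref{sec:comparison} relates the operators to $\Mod_H$ and lists the correspondence with~\cite{Beckmann2026} in Table~\ref{tab:comparison}.
Recovery is treated in Section~\ref{sec:reconstruction}, and Section~\ref{sec:conclusion} closes with open questions.

\section{Generalized Modulo Hysteresis Operators}\label{sec:operators}

Fix $\lambda>0$, $h<2\lambda$, $\alpha>0$ and $\sigma\in[0,\alpha]$, and write $\beta=2\lambda-h$ for the height of a fold.
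Let $\Cont^{0,1}_{\lambda,\tau_0}$ be the class of Lipschitz functions $g\colon\R\to\R$ with $|g|<\lambda$ on $(-\infty,\tau_0]$, and $\Cont^{1,1}_{\lambda,\tau_0}$ the subclass with Lipschitz derivative.
We set $L=\|g'\|_\infty$ and, in the latter class, $B=\frac12\|g''\|_\infty$.

\begin{definition}
A \emph{folding function} is a continuous function $j=j_\alpha\colon\R\to\R$ with $j=0$ on $(-\infty,0]$ and $j=1$ on $[\alpha,\infty)$.
Throughout, we assume that
\begin{equation}\label{eq:C}
j\leq 1 \quad\text{and}\quad j \text{ is concave on } [\sigma,\infty). \tag{C}
\end{equation}
\end{definition}

A convex function on a right half-line that is eventually constant is nonincreasing.
In particular, $j$ is nondecreasing on $[\sigma,\infty)$.
The hypotheses of~\cite{Beckmann2026}, namely $(\mathrm C_2)$ for $\sigma=0$ and $(\mathrm C_1^\ast)$, $(\mathrm C_2^\ast)$ for $\sigma>0$, ask that $j\leq1$ and that the right derivative $\partial_+j$ be nonnegative and nonincreasing on $[\sigma,\alpha]$.
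They therefore imply~\eqref{eq:C}.

\begin{definition}
For $g\in\Cont^{0,1}_{\lambda,\tau_0}$ let $\kappa_0=\tau_0-\sigma$, $\zeta_0=g$ and
\begin{gather*}
\kappa_{n+1}=\inf\{t>\kappa_n+\sigma \mid |\zeta_n(t)|\geq\lambda\},\\
s_{n+1}=\sgn\zeta_n(\kappa_{n+1}),\\
\zeta_{n+1}=\zeta_n-\beta s_{n+1}\,j(\cdot-\kappa_{n+1}).
\end{gather*}
If the set is empty, we put $\kappa_m=\infty$ and $\zeta_m=\zeta_n$ for all $m>n$.
A \emph{fold} is an index $n\geq1$ with $\kappa_n<\infty$, and the \emph{output} is $g_\lambda=\lim_{n\to\infty}\zeta_n$.
\end{definition}

Thus $g_\lambda=\Mod_\lambda^{h,j_\alpha}g$ for $\sigma=0$ and $g_\lambda=\Mod_{\lambda,\sigma}^{h,j_\alpha}g$ for $\sigma>0$.
With the net fold count $q_n=s_1+\dots+s_n$, $q_0=0$, we have
\begin{equation}\label{eq:basic}
\begin{aligned}
g_\lambda&=\zeta_n &&\text{on } (-\infty,\kappa_{n+1}],\\
\zeta_n&=g-\beta q_n &&\text{on } [\kappa_n+\alpha,\infty).
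\end{aligned}
\end{equation}
Replacing $g$ by $-g$ reverses all signs and keeps the folding points.
Since $\zeta_n$ is continuous, the definition of a finite $\kappa_{n+1}$ gives two facts:
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item if $|\zeta_n(\kappa_n+\sigma)|\leq\lambda$, then $\zeta_n(\kappa_{n+1})=s_{n+1}\lambda$;\label{F1}
\item if $\kappa_{n+1}=\kappa_n+\sigma$, then $s_{n+1}\zeta_n(t)\geq\lambda$ for points $t>\kappa_{n+1}$ arbitrarily close to $\kappa_{n+1}$.\label{F2}
\end{enumerate}
For $\sigma=0$, induction with~\ref{F1} shows that every fold satisfies
\begin{equation}\label{eq:level}
\zeta_n(\kappa_n)=\zeta_{n-1}(\kappa_n)=s_n\lambda.
\end{equation}

\subsection{Well-definedness}

Suppose that folds accumulate.
If the net count stays bounded, the output has too little time to travel between the thresholds.
If it is unbounded, then at a large record value the unfinished folds pull the output back faster than $g$ can push it.
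One identity captures both effects.

\begin{proposition}\label{prop:finite}
For $g\in\Cont^{0,1}_{\lambda,\tau_0}$ we have $\kappa_n\to\infty$.
Hence $g_\lambda$ is well-defined, and on each half-line $(-\infty,t]$ it equals some $\zeta_n$.
\end{proposition}

\begin{proof}
This is clear for $\sigma>0$, so let $\sigma=0$ and suppose that $\kappa_n\to t^\ast<\infty$.
For $n\geq1$ and $t\geq\kappa_n$ put $w_0=0$ and
\begin{equation*}
w_i=j(t-\kappa_i)-j(\kappa_n-\kappa_i),\qquad 1\leq i\leq n.
\end{equation*}
As $j$ is nondecreasing and concave on $[0,\infty)$, we have $0\leq w_1\leq\dots\leq w_n=j(t-\kappa_n)$.
By~\eqref{eq:level} and summation by parts in $\sum_{i=1}^n s_iw_i$,
\begin{multline}\label{eq:abel}
\zeta_n(t)-s_n\lambda=g(t)-g(\kappa_n)\\
-\beta\sum\nolimits_{i=1}^n(q_n-q_{i-1})(w_i-w_{i-1}).
\end{multline}

If $|q_n|\leq Q$ for all $n$, then $s_{n+1}=-s_n$ infinitely often.
For these $n$, taking $t=\kappa_{n+1}$ in~\eqref{eq:abel} gives
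\begin{equation*}
2\lambda\leq L(\kappa_{n+1}-\kappa_n)+2\beta Q\,j(\kappa_{n+1}-\kappa_n)\longrightarrow0,
\end{equation*}
which is impossible.

Otherwise we may assume that $(q_n)$ is unbounded above.
Choose $\delta>0$ with $\gamma=\partial_+j(\delta)>0$, then $m\geq1$ with $\kappa_m+\delta>t^\ast$, and then an integer $Q>m+\frac{L}{\beta\gamma}$.
Let $n+1$ be the first index with $q_{n+1}>Q$.
Then $n\geq q_n=Q>m$ and $s_n=s_{n+1}=1$.
There is a point $t\in(\kappa_n,\kappa_m+\delta)$ with $\zeta_n(t)\geq\lambda$, namely $\kappa_{n+1}$ if $\kappa_{n+1}>\kappa_n$, and a point from~\ref{F2} otherwise.
Every term of the sum in~\eqref{eq:abel} is nonnegative, and the first $m$ terms add up to at least $(Q-m)w_m\geq(Q-m)\gamma(t-\kappa_n)$.
This yields the contradiction
\begin{equation*}
0\leq\zeta_n(t)-\lambda\leq\bigl(L-\beta\gamma(Q-m)\bigr)(t-\kappa_n)<0.\qedhere
\end{equation*}
\end{proof}

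No bound on the length of a run is needed.
This matters because the bound $\lceil\|g\|_\infty/\lambda\rceil\lceil\alpha L/\beta\rceil$ used for the first run in~\cite[Proposition~2]{Beckmann2026} does not hold for all admissible $h$.
For $g(t)=\max\{0,2-|t|\}$, $\lambda=1$, $h=1.9$, $\alpha=0.05$ and linear $j$ it equals $2$, while the first run has $11$ folds.

\subsection{Range and separation of folds}

For the separation property we use the same assumption on the input as~\cite{Beckmann2026}, namely
\begin{equation}\label{eq:A}
g\in\Cont^{1,1}_{\lambda,\tau_0},\qquad B\alpha^2\leq h,\qquad \sigma L\leq\beta j(\sigma). \tag{A}
\end{equation}
The last inequality is automatic for $\sigma=0$, so the following theorem contains both~\cite[Theorem~3]{Beckmann2026} and the range and separation statements of~\cite[Theorem~4]{Beckmann2026}.

\begin{theorem}\label{theo:main}
Let $j$ satisfy~\eqref{eq:C} and let $g\in\Cont^{0,1}_{\lambda,\tau_0}$.
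\begin{enumerate}[label=\alph*)]
\item If $\sigma=0$, then $|g_\lambda|\leq\lambda$ on $\R$ and $g_\lambda(\kappa_n)=s_n\lambda$ for every fold $n$.
\item If $\sigma\in[0,\alpha]$ and~\eqref{eq:A} holds, then $|g_\lambda|\leq\lambda+r$ on $\R$, where $r=\max_{0\leq u\leq\sigma}(Lu-\beta j(u))$.
Every fold satisfies $g_\lambda(\kappa_n)=s_n\lambda$, and consecutive folds satisfy
\begin{equation*}
s_{n+1}=-s_n\implies\kappa_{n+1}-\kappa_n\geq\alpha.
\end{equation*}
\end{enumerate}
Moreover, in case b), every fold $n$ and every $u\geq0$ satisfy
\begin{equation}\label{eq:sandwich}
-Bu^2\leq s_n\zeta_{n-1}(\kappa_n+u)-\lambda\leq s_n\bigl(g(\kappa_n+u)-g(\kappa_n)\bigr).
\end{equation}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:finite} and~\eqref{eq:basic}, we have $|g_\lambda|<\lambda$ outside the intervals $[\kappa_n,\kappa_n+\sigma]$, $n\geq1$.
With~\eqref{eq:level}, this proves a).

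For b) we may assume $B>0$, since otherwise $g$ is affine and bounded on a half-line, hence constant, and there are no folds.
We show by induction that every fold $n$ has the following property:
\begin{itemize}[leftmargin=2.2em]
\item[$(\ast)$] $s_n\zeta_{n-1}$ has value $\lambda$ and nonnegative right derivative at $\kappa_n$, and $s_n(\zeta_{n-1}-g)$ is convex on $[\kappa_n,\infty)$.
\end{itemize}
This is clear for $n=1$.
Assume it for $n$, say with $s_n=1$.
Then $\phi(u)=\zeta_{n-1}(\kappa_n+u)+Bu^2$ is convex on $[0,\infty)$ with $\phi(0)=\lambda$ and $\partial_+\phi(0)\geq0$, so it is nondecreasing.
The function $\zeta_{n-1}-g$ is convex and eventually constant on $[\kappa_n,\infty)$, so it is nonincreasing there.
These two monotonicity statements give~\eqref{eq:sandwich}.
Subtracting $\beta j(u)\leq\beta$ yields
\begin{equation}\label{eq:after}
-\lambda+h-Bu^2\leq s_n\zeta_n(\kappa_n+u)\leq\lambda+Lu-\beta j(u).
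\end{equation}
By~\eqref{eq:A}, it follows that $|\zeta_n|\leq\lambda+r$ on $[\kappa_n,\kappa_n+\sigma]$ and $|\zeta_n(\kappa_n+\sigma)|\leq\lambda$.
If there is a next fold, then $\zeta_n(\kappa_{n+1})=s_{n+1}\lambda$ by~\ref{F1}.
It remains to prove the separation and the rest of $(\ast)$ for $n+1$.

\smallskip
\underline{Case 1:} $s_{n+1}=1$.
By~\eqref{eq:C}, the function
\begin{equation*}
\zeta_n-g=(\zeta_{n-1}-g)-\beta j(\cdot-\kappa_n)
\end{equation*}
is convex on $[\kappa_n+\sigma,\infty)$.
If $\kappa_{n+1}>\kappa_n+\sigma$, then $\zeta_n$ reaches $\lambda$ from below, so $\partial_+\zeta_n\geq\partial_-\zeta_n\geq0$ at $\kappa_{n+1}$.
Otherwise $\partial_+\zeta_n(\kappa_{n+1})\geq0$ by~\ref{F2}.

\smallskip
\underline{Case 2:} $s_{n+1}=-1$.
For $u=\kappa_{n+1}-\kappa_n$, the left inequality in~\eqref{eq:after} gives $Bu^2\geq h\geq B\alpha^2$.
Hence $u\geq\alpha$, which is the separation.
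As $\zeta_n-g$ is constant on $[\kappa_n+\alpha,\infty)$, we only need $g'(\kappa_{n+1})\leq0$.
If $u>\alpha$, this holds because $\zeta_n$ reaches $-\lambda$ from above.
If $u=\alpha$, then $\phi(\alpha)=\lambda-h+B\alpha^2\leq\phi(0)$, so
\begin{equation*}
\zeta_{n-1}(\kappa_n+v)=\lambda-Bv^2\quad\text{for } 0\leq v\leq\alpha.
\end{equation*}
Now~\ref{F2} forces $\kappa_n>\kappa_{n-1}$.
Thus $\zeta_{n-1}-g$ is constant near $\kappa_n+\alpha$, and $g'(\kappa_{n+1})=-2B\alpha<0$.
\end{proof}

\subsection{Return property}

At $u=\alpha$ all folds before the $n$-th are complete, so~\eqref{eq:sandwich} compares the net count directly with the input.
This gives the return property at time $\rho+\alpha$, in place of $\rho+2\alpha$ in~\cite[Proposition~3 and Theorem~4]{Beckmann2026}.

\begin{proposition}\label{prop:return}
Assume~\eqref{eq:C} and~\eqref{eq:A}, and let $|g(t)|<\lambda-h$ for all $t\geq\rho$.
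Then every fold satisfies $\kappa_n<\rho$, and $g_\lambda=g$ on $[\rho+\alpha,\infty)$.
\end{proposition}

\begin{proof}
By~\eqref{eq:basic}, the estimate~\eqref{eq:sandwich} at $u=\alpha$ implies
\begin{equation}\label{eq:count}
s_ng(\kappa_n)-\lambda\leq\beta s_nq_{n-1}\leq s_ng(\kappa_n+\alpha)-(\lambda-h).
\end{equation}
If $\kappa_n\geq\rho$, the right-hand side is negative, so $|q_n|=|q_{n-1}|-1$.
With Proposition~\ref{prop:finite}, the total number $n$ of folds is therefore finite.
For large $t$ we have $|g(t)-\beta q_n|<\lambda$ and $|g(t)|<\lambda-h$, whence $q_n=0$.
If $n\geq1$, then $s_nq_{n-1}=-1$, and the left inequality in~\eqref{eq:count} gives $s_ng(\kappa_n)\leq-(\lambda-h)$.
Hence $\kappa_n<\rho$, and~\eqref{eq:basic} completes the proof.
\end{proof}

\section{Comparison of the Modulo Operators}\label{sec:comparison}

The same estimate shows when the operators agree with $\Mod_H$, as in~\cite[Theorem~5]{Beckmann2026}.
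For $0<h<2\lambda$, that encoder is
\begin{equation*}
\Mod_Hg=g-\beta\sum\nolimits_{\tau_n<\infty}\tilde s_n\,j(\cdot-\tau_n),
\end{equation*}
where $\tau_1=\kappa_1$, $\tilde s_n=\sgn(g(\tau_n)-g(\tau_{n-1}))$, and $\tau_{n+1}$ is the first $t>\tau_n$ with $g(t)-g(\tau_n)+h\tilde s_n\in2\lambda\Z$.

\begin{theorem}\label{theo:comparison}
Let $j$ be concave on $[0,\infty)$ and $g\in\Cont^{1,1}_{\lambda,\tau_0}$ with $L\alpha<\beta$ and $B\alpha^2<h$.
Then $g_\lambda=\Mod_Hg$ for every $\sigma\in[0,\alpha]$.
\end{theorem}

\begin{proof}
Concavity gives $j(u)\geq\frac u\alpha$ on $[0,\alpha]$.
So~\eqref{eq:A} holds, and~\eqref{eq:after} shows that $|\zeta_n|<\lambda$ on $(\kappa_n,\kappa_n+\alpha]$.
Hence $\kappa_{n+1}>\kappa_n+\alpha$ for every fold $n$.
With $f=s_n(g-g(\kappa_n))$ we obtain $s_n\zeta_n=\lambda-\beta+f$ on $[\kappa_n+\alpha,\infty)$, while~\eqref{eq:sandwich} gives $-h<f<\beta$ on $[\kappa_n,\kappa_n+\alpha]$.
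Thus $\kappa_{n+1}$ is the first time after $\kappa_n$ at which $f+h$ equals $0$ or $2\lambda$, and $s_{n+1}=s_n\sgn f(\kappa_{n+1})$.
This is the recursion for $(\tau_n,\tilde s_n)$, and the initial values agree.
\end{proof}

\begin{table}[t]
\caption{Correspondence with the results of~\cite{Beckmann2026}.}
\label{tab:comparison}
\centering
\begin{tabular}{lll}
\toprule
property & in~\cite{Beckmann2026} & here\\
\midrule
well-definedness & Prop.~2 & Prop.~\ref{prop:finite}\\
range and separation & Thms.~3, 4 & Thm.~\ref{theo:main}\\
return property & Prop.~3, Thm.~4 & Prop.~\ref{prop:return}\\
agreement with $\Mod_H$ & Thm.~5 & Thm.~\ref{theo:comparison}\\
identifiability and recovery & Prop.~6, Thm.~6 & Thm.~\ref{theo:OMP}\\
\bottomrule
\end{tabular}
\end{table}

\section{Reconstruction using OMP}\label{sec:reconstruction}

Let $g\in\PW_\Omega$ be sampled with oversampling factor $\OF=\frac{\pi}{\Omega\T}>1$.
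In this section $g_\lambda$ may be any function with $g_\lambda(t)=g(t)$ for $|t|\geq\rho$, where $\rho>0$.
Since $g$ vanishes at infinity, Proposition~\ref{prop:return} provides such a $\rho$ whenever~\eqref{eq:C} and~\eqref{eq:A} hold and $h<\lambda$.

For $K,K'\in\N$ set
\begin{equation*}
N=K+K',\quad N_\Omega=\Bigl\lfloor\frac{\Omega\T N}{2\pi}\Bigr\rfloor,\quad M=N-2N_\Omega-1,
\end{equation*}
and consider the $M$ distinct nodes $z_m=\e^{-2\pi\i m/N}$ with $N_\Omega<m<N-N_\Omega$.
Write $x[n]=g((n-K)\T)$, $y[n]=g_\lambda((n-K)\T)$ and $\Delta y[n]=y[n+1]-y[n]$.
The data $\bfd\in\C^M$ and the dictionary $\bfV\in\C^{M\times J}$ are
\begin{equation*}
\bfd_m=\sum\nolimits_{n\in\Z}\Delta y[n]\,z_m^n,\qquad \bfV_{m,n}=z_m^n\quad(0\leq n<J).
\end{equation*}
Orthogonal matching pursuit (OMP)~\cite{Mallat1993,Pati1993} with zero tolerance starts from $\hat\bfc=0$.
While $\bfV^\ast(\bfd-\bfV\hat\bfc)\neq0$, it selects the column belonging to an entry of largest modulus in this vector, and recomputes $\hat\bfc$ by least squares on all selected columns.

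\begin{theorem}\label{theo:OMP}
Let $g\in\PW_\Omega$, $\T<\frac\pi\Omega$ and $g_\lambda(t)=g(t)$ for $|t|\geq\rho$.
Suppose that
\begin{equation*}
K\geq\rho\T^{-1},\qquad K'>\frac{1+\OF^{-1}}{1-\OF^{-1}}\,K.
\end{equation*}
Then $M\geq2K$.
For every $J$ with $2K\leq J\leq M$, OMP stops after at most $J$ iterations, and its output $\hat\bfc$, extended by zero, satisfies $x[n]=y[n]-\sum_{\ell<n}\hat\bfc_\ell$ for all $n\in\Z$.
Hence $g$ is recovered by Shannon interpolation.
\end{theorem}

\begin{proof}
The assumption on $K'$ gives $M+1\geq N(1-\OF^{-1})>2K$.
The sequence $\bfc=\Delta(y-x)$ is supported in $\{0,\dots,2K-1\}$, and $x[n]=y[n]-\sum_{\ell<n}\bfc_\ell$.
By bandlimitedness, $\Delta x[n]=\int_{-\Omega\T}^{\Omega\T}G(\theta)\e^{\i n\theta}\,\d\theta$ for some integrable $G$, so
\begin{equation*}
\sum_{n=a}^{b-1}\Delta x[n]\,z_m^n=\int_{-\Omega\T}^{\Omega\T}G(\theta)\,\frac{(z_m\e^{\i\theta})^b-(z_m\e^{\i\theta})^a}{z_m\e^{\i\theta}-1}\,\d\theta.
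\end{equation*}
The denominator has no zero, because $\Omega\T<\frac{2\pi m}{N}<2\pi-\Omega\T$.
By the Riemann--Lebesgue lemma, the integral tends to $0$ as $a\to-\infty$ and $b\to\infty$.
Thus the series defining $\bfd$ converges, and $\bfd=\bfV\bfc$.

The least squares residual is orthogonal to the selected columns, so OMP never selects a column twice.
It therefore stops within $J$ iterations with $\bfV^\ast\bfV(\bfc-\hat\bfc)=0$, that is, $\bfV(\bfc-\hat\bfc)=0$.
The polynomial $\sum_n(\bfc_n-\hat\bfc_n)z^n$ then has degree less than $M$ and $M$ distinct roots, so $\hat\bfc=\bfc$.
\end{proof}

Applying Theorem~\ref{theo:OMP} to two signals with a common $\rho$ shows that the samples of $g_\lambda$ determine $g$ among all inputs with the return property, which is~\cite[Proposition~6]{Beckmann2026}.

The dictionary in~\cite[Theorem~6]{Beckmann2026} has $J=2K+1$ columns, although the last coefficient is known to vanish.
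Theorem~\ref{theo:OMP} covers this choice unless $M=2K$, and in that case the last column cannot be kept in general.
To see this, let $K=1$, $\OF=2$ and $K'=4$, so that $M=2$ and the three columns satisfy $\bfv_k^\ast\bfv_\ell=2\cos\frac{4\pi(k-\ell)}{5}$.
Here $\bfd=a(\bfv_0-\bfv_1)$ with $a=g_\lambda(0)-g(0)$.
For $a\neq0$, the first correlations have moduli approximately $|a|\,(3.62,3.62,2.24)$.
If the tie is resolved in favour of $\bfv_0$, the next ones are approximately $|a|\,(0,0.69,1.12)$.
OMP then selects $\bfv_2$ and stops with $\hat\bfc\approx a\,(1.62,0,0.62)$ instead of $a\,(1,-1,0)$.
By Theorem~\ref{theo:main} and Proposition~\ref{prop:return}, such data occur for $g(t)=1.2\,\frac{\sin\Omega t}{\Omega t}$, $\lambda=1$, $h=0.1$, $\sigma=0$, $\tau_0=-\T$, linear $j$ and small $\alpha$.

\section{Conclusion}\label{sec:conclusion}

Two formulas account for the structural properties of the encoders with transient dependent folding points studied above.
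For concave transitions, the identity~\eqref{eq:abel} rules out an accumulation of folds, even when the initial slope of $j$ is infinite.
Under~\eqref{eq:C} and~\eqref{eq:A}, the estimate~\eqref{eq:sandwich} yields range, separation and return for all reset times $\sigma\in[0,\alpha]$.
Exact recovery from noise-free oversampled data then reduces to the injectivity of a Vandermonde matrix.

The argument leaves open
\begin{itemize}
\item which nonconcave folding functions give a well-defined encoder without reset time,
\item how fast the number of folds can grow when~\eqref{eq:A} fails,
\item whether the separation of opposite folds leads to stable recovery from finitely many noisy samples.
\end{itemize}

\end{document}
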